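# What a Sharing of Zero Can Buy: Card Deals and Changes of Group by Public Discussion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The assisted residual information region of a $K$-party additive sharing of zero over a finite abelian group $G$ depends on $G$ only through $|G|$. We ask what this setup is really worth to $K\ge3$ semi-honest parties with free public discussion, in the limit of many copies and vanishing error. For $G=\mathbb Z_q$ with $q$ prime, and for every privacy threshold $t\ge1$, dealing a deck of $K$ cards costs between $cK(1+q^{-2}\log K)$ and $CK(1+q^{-2}\log q\log K)$ bits of setup per party. The region gives a bound linear in $K$, which therefore becomes correct in order at modulus $(\log K)^{1/2+o(1)}$. For any two fixed groups, we also show that the rate of conversion between their sharings tends, as $K\to\infty$, to the rate at which powers of the target group embed in powers of the setup group. For each $K\ge3$, the conversion bound given by the region is attained exactly when the groups have isomorphic powers.

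## I. Introduction

Imagine that $K$ card players, linked only by a public channel, want to deal a deck of $K$ cards. Each should receive one card and learn nothing about who holds the others. Talk alone cannot achieve this, so give them a simple setup: uniformly random elements $X_1,\dots,X_K$ of a finite abelian group $G$, subject to having sum zero. One such *sharing of zero* lets them add private numbers securely. It is the resource behind dining-cryptographer networks and secure summation [6]–[8]. How many sharings does a deal consume, and does it matter which group they come from?

The general tools for such questions are monotones. Prabhakaran and Prabhakaran introduced a monotone region for two parties [2] and a $2K$-dimensional version for $K$ parties [3]. Banerjee [1] defined a different region, built on the total correlation [5], and singled out one of its intercepts, the *residual total correlation*. For a deal, the region of [3] gives a lower bound of at most $\log K$ bits, and that of [1] gives about $K\log e$ bits. Slot reservation by power sums [9] uses $O(K\log K)$ bits. Neither region distinguishes two groups of the same order.

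Recent work on multi-party sampling [4] concerns feasibility, and work on modulus conversion such as [10] constructs protocols over private channels. The closest superlinear bound we know is Sağlam's $\Omega(k\log k)$ bound for parity decision trees testing Hamming weight $k$ [11]. It concerns one instance, modulus two, and no free discussion.

*Contributions.* We determine the amortized cost of a deal from sharings modulo a prime $q$ to within a factor $O(\log q)$, for every privacy threshold $t\ge1$ (Theorem 4). For fixed $q$ it is $\Theta(K\log K)$, the order of the deal's entropy. Once $q^2/\log q\ge\log K$ it is $\Theta(K)$, the order of its residual total correlation.

We then find the large-$K$ conversion rate between sharings over any two fixed finite abelian groups (Theorem 5). For example, $\mathbb Z_4$ and $\mathbb Z_2^2$ give identical regions, yet the rate tends to $1/2$ from the first to the second and to $0$ in the other direction. The large-$K$ converses in both theorems come from one inequality for interactive protocols (Lemma 2).

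## II. Preliminaries

Logarithms are binary, $K\ge3$, and $\mathcal A=\{1,\dots,K\}$. The groups $G$ and $\Gamma$ are finite, abelian and nontrivial. For $A\subseteq\mathcal A$ we write $X_A$ for a subtuple and $X(A)=\sum_{a\in A}X_a$ for its sum, and we abbreviate $A\cup\{i\}$ to $A+i$. The total correlation is $I(Y_1;\dots;Y_K)=\sum_aH(Y_a)-H(Y_{\mathcal A})$.

The sharing $\mathsf Z_G$ is uniform on $\{x\in G^K:x(\mathcal A)=0\}$. The deal $\mathsf D$ is a uniform permutation $(Y_1,\dots,Y_K)$ of $\mathcal A$. Their total correlations are $\log|G|$ and $\Delta_K=\log(K^K/K!)$, where $\log K\le\Delta_K\le K\log e$.

*Protocols.* Party $a$ starts with $\Omega_a$, which consists of finitely many private coins and its part $X_a\in G^n$ of $n$ copies of $\mathsf Z_G$. The parties take turns broadcasting messages $M_1,M_2,\dots$, for any finite number of rounds. We write $M^\tau$ for the first $\tau$ messages and $M$ for all of them. Party $a$ computes an output $\hat Y_a$ from its view $V_a=(\Omega_a,M)$.

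As in [1], a protocol for $m$ copies of a target $Y$ is *$\epsilon$-correct* if its output is within total variation $\epsilon$ of them. It is *$(\delta,t)$-private* if
$$\sum_{|T|\le t}I(V_T;\hat Y_{\mathcal A\setminus T}\mid\hat Y_T)\le\delta .$$
Throughout, $1\le t<K$. The rate $R_t(\mathsf Z_G\to Y)$ is the supremum of the limits of $m/n$ over sequences of protocols with $m\to\infty$ and $\epsilon,\delta\to0$. The *cost of a deal*, in bits per party, is
$$\mathsf c_t(G)=\log|G|\,/\,R_t(\mathsf Z_G\to\mathsf D).$$

The signs $\lesssim$ and $\gtrsim$ denote inequalities up to $o(m)$ along such a sequence, with $K$ and the groups fixed. We use Fano's inequality and the continuity of conditional entropy, whose modulus does not depend on the conditioning alphabet. In particular, events of probability exponentially small in $m$ can be ignored when checking privacy.

*Regions.* The region $\mathfrak T(Y)$ of [1] consists of the vectors that dominate, for some finite random variable $Q$,
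$$\Big(\big(I(Y_{\mathcal A\setminus a};Q|Y_a)\big)_a,\ I(Y_1;\dots;Y_K|Q)\Big).$$
Its intercept on the last axis is the residual total correlation. The region $\mathfrak T^{2K}(Y)$ of [3] replaces the last coordinate by $\big(I(Y_{\mathcal A\setminus a};Y_a|Q)\big)_a$. Both regions are convex. Each bounds rates through a necessary condition of the form $n\mathfrak T(X)\subseteq m\mathfrak T(Y)$, which we call its *inclusion test*.

*Four standard facts.*

(F1) Given $M^\tau$, the law of $\Omega_{\mathcal A}$ has the form $\mathbf 1[x(\mathcal A)=0]\prod_af_a(\omega_a)$. Hence $\Omega_A$ and $\Omega_{\mathcal A\setminus A}$ are independent given $(X(A),M^\tau)$.

(F2) Suppose the outputs lie in an abelian group and sum to a constant $y_0$ with probability at least $1-\epsilon$. Then $\hat Y(A)$ can be guessed from $(X(A),M)$ with error probability at most $\epsilon$. Indeed, $y_0-\hat Y(\mathcal A\setminus A)$ is a guess with this error probability, and by (F1) it is conditionally independent of $\hat Y(A)$. So the conditionally most likely value does at least as well.

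(F3) If $b\notin A$ and $U$ is a function of $\hat Y_A$, privacy gives
$$H(U|M)\ge H(U|V_b)\ge H(U|\hat Y_b)-\delta.$$

(F4) Suppose each party holds $z_a\in G$ and announces $z_a+X_a$, using a fresh sharing. The announcements are uniform subject to having sum $z(\mathcal A)$. Every coalition thus learns this sum and nothing more.

## III. Main contributions

### A. What the Regions See

**Proposition 1.** *Both regions of $\mathsf Z_G$ equal $\log|G|$ times a set depending only on $K$. Moreover:*

1. *For the target $\mathsf Z_\Gamma$, the inclusion test for $\mathfrak T$ holds if and only if $n\log|G|\ge m\log|\Gamma|$. In that case the test for $\mathfrak T^{2K}$ also holds.*
2. *For the target $\mathsf D$, the test for $\mathfrak T$ holds if and only if $n\log|G|\ge m\Delta_K$. The test for $\mathfrak T^{2K}$ holds whenever $n\log|G|\ge m\log K$.*

*Proof.* Let $X\sim\mathsf Z_G$ and $L=\log|G|$. Given $Q$, put $h_a=H(X_a|Q)$, $h=H(X_{\mathcal A}|Q)$ and $\mu=\max_ah_a$. The three kinds of coordinate are
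$$(K-2)L-h+h_a,\qquad \textstyle\sum_ah_a-h,\qquad h_a .$$
Each share is determined by the others, so $\mu\le h\le\sum_ah_a-\mu$.

If $\mu>0$, the vector $(h_a/\mu)_a$ therefore lies in $\{v\in[0,1]^K:\sum v_a\ge2\}$. This polytope has integral vertices, so the vector is a convex combination $\sum_{|S|\ge2}w_S\mathbf 1_S$. Let $Q'$ reveal $X_{\mathcal A\setminus S}$ with probability $w_S\mu/L$, and reveal everything otherwise. This preserves each $h_a$ and raises $h$ to $\sum h_a-\mu$. If $\mu=0$, revealing everything gives the same point as $Q$.

Both regions are thus generated by the choices $Q=X_B$. For $|B|\le K-2$ the three coordinates are $|B\setminus a|L$, $L$ and $L\mathbf 1[a\notin B]$. For $B=\mathcal A$ they are $(K-2)L$, $0$ and $0$. This proves the scaling claim and sufficiency in 1).

For sufficiency in 2), replace $L$ by $nL/m$ and compare each generating point with the point of $\mathsf D$ given by $Q=Y_B$. The latter is dominated if $L\ge\Delta_K$ in the case of $\mathfrak T$, and if $L\ge\log K$ in the case of $\mathfrak T^{2K}$.

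For necessity, suppose the first $K$ coordinates of a target point vanish. Then $Q$ has the same conditional law at any two outcomes that agree in a coordinate. Such pairs connect the support of either target, so $Q$ is independent of the target. The intercept is therefore the total correlation. ∎

### B. An Inequality for Overlapping Sums

Fix a protocol with setup $\mathsf Z_G$ and a positive integer $q$ with $qG=0$. A *flower* consists of a party $i$, its centre, and $q+1$ disjoint nonempty sets $A_0,\dots,A_q$ avoiding $i$, its petals. Let $B$ be the set of all other parties, and put
$$W=\big(X(A_l+i)\big)_{l=0}^q,\qquad \lambda=I(\Omega_i;W,\Omega_B\mid M).$$
We show that $\lambda$ is small for a random flower. For $b\in A$ define
$$\phi_b(A)=\sum_{\tau:\ b\text{ sends }M_\tau}I(M_\tau;X(A)\mid M^{\tau-1}).$$
Also let $\Lambda=\max_AI(X(A);M)$, so that $\Lambda\le n\log|G|$.

**Lemma 2.** *Every flower satisfies*
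$$\lambda\le\sum_{l=0}^q\sum_{b\in A_l}\big[\phi_b(A_l)-\phi_b(A_l+i)\big].$$

*Proof.* Write $N=(W,\Omega_B)$ and $\lambda_\tau=I(\Omega_i;N|M^\tau)$.

Initially $\Omega_i$ and $\Omega_B$ are independent. Given both, $W$ is uniform subject to its entries having sum $qX_i-X(B)=-X(B)$. Hence $\lambda_0=0$.

If $i$ sends $M_\tau$, then $\lambda_\tau\le I(\Omega_i,M_\tau;N|M^{\tau-1})=\lambda_{\tau-1}$. The same argument applies to a sender in $B$, whose message is a function of $(N,M^{\tau-1})$.

Suppose the sender lies in a petal $A$. By the chain rule,
$$\lambda_\tau-\lambda_{\tau-1}\le H(M_\tau|N,M^{\tau-1})-H(M_\tau|N,\Omega_i,M^{\tau-1}).$$
The first entropy is at most $H(M_\tau|X(A+i),M^{\tau-1})$. Since the shares sum to zero, $(N,\Omega_i)$ is a function of $\Omega_{\mathcal A\setminus A}$. By (F1), the second entropy is therefore at least $H(M_\tau|X(A),M^{\tau-1})$. So the increase is at most
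$$I(M_\tau;X(A)|M^{\tau-1})-I(M_\tau;X(A+i)|M^{\tau-1}).$$
Summing over $\tau$ gives the claim. ∎

**Corollary 3.** *Let $e\ge1$ be an integer with $K\ge e(q+2)$. There is a petal size $k$ for which $e$ disjoint flowers fit in $\mathcal A$ and a uniformly random flower with petals of size $k$ satisfies*
$$\mathbb E\lambda\le4e(q+1)^2\Lambda/K .$$

*Proof.* Let $\phi(k)\ge0$ be the average of $\phi_b(A)$ over all $A$ of size $k$ and all $b\in A$. The chain rule gives $k\phi(k)\le\Lambda$, and Lemma 2 gives
$$\mathbb E\lambda\le(q+1)\,k\,[\phi(k)-\phi(k+1)].$$
Put $\kappa=\lfloor (K-e)/(e(q+1))\rfloor\ge1$ and $k_0=\lceil\kappa/2\rceil$. The differences $\phi(k)-\phi(k+1)$ for $k_0\le k\le\kappa$ sum to at most $\Lambda/k_0$. So for one of these $k$,
$$k[\phi(k)-\phi(k+1)]\le\frac{\kappa\Lambda}{k_0(\kappa+1-k_0)}\le\frac{4\Lambda}{\kappa+2}\le\frac{4e(q+1)\Lambda}{K}.\qquad∎$$

For $q=2$, counting one party three times is akin to the insertion of a back-and-forth step into a random walk in [11].

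### C. The Cost of a Deal

**Theorem 4.** *Let $K\ge3$ and $1\le t<K$. If $qG=0$ and $K\ge q+2$, then*
$$\mathsf c_t(G)\ge\frac{K\log(K-1)}{4(q+1)^2}.\tag{1}$$
*There are absolute constants $c,C>0$ such that, for every prime $q$,*
$$cK\Big(1+\frac{\log K}{q^2}\Big)\le\mathsf c_t(\mathbb Z_q)\le CK\Big(1+\frac{\log q\,\log K}{q^2}\Big).\tag{2}$$

Thus $\mathsf c_t(\mathbb Z_q)/\Delta_K$ stays bounded when $q^2/\log q\ge\log K$, and tends to infinity when $q^2=o(\log K)$.

*Proof of the lower bounds.* Represent a card by a unit vector in $\mathbb Z^K$. Correct outputs then have a constant sum, so (F2) applies. For a flower, let $A=A_1\cup\dots\cup A_q$. Since $qX_i=0$,
$$X(A)=\sum_{l=1}^qX(A_l+i),\qquad q\hat Y_i=\sum_{l=1}^q\hat Y(A_l+i)-\hat Y(A).$$
The first identity shows that $W$ determines $X(A)$. By (F2), every term on the right of the second can then be guessed from $(W,M)$. The second identity is over the integers, so it recovers $\hat Y_i$, with error probability at most $(q+1)\epsilon$. Together with (F3), this gives
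$$m\log(K-1)\lesssim H(\hat Y_i|M)\lesssim\lambda .$$
Corollary 3 with $e=1$ now yields (1).

Total correlation cannot increase under conditioning on a public message or under local processing [5]. Using (F3) again,
$$n\log|G|\ge I(\hat Y_1;\dots;\hat Y_K|M)\gtrsim m\log\frac{(K-1)^K}{K!}\ge\frac{mK}{8}.$$
The last step holds because $(K-1)^K/K!$ equals $4/3$ at $K=3$ and at least doubles with each increase of $K$. If $K\ge q+2$, this bound and (1) give the left side of (2). Otherwise $\log K\le q^2$, and this bound alone suffices. ∎

The protocol for the upper bound is in Appendix A. Its main step counts up to $q^2$ anonymous parties exactly, with high probability, from $O(\log K)$ sums modulo $q$.

### D. Changing the Group

For a prime $p$ and $j\ge1$, let $d_{p,j}(G)=\log_p|p^{j-1}G/p^jG|$. This is the number of cyclic factors of $G$ whose order is divisible by $p^j$. Put
$$\rho=\min_{(p,j):\,d_{p,j}(\Gamma)>0}\frac{d_{p,j}(G)}{d_{p,j}(\Gamma)},\qquad\sigma=\frac{\log|G|}{\log|\Gamma|}.$$
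By the structure theorem, $\Gamma^m$ embeds in $G^n$ exactly when $m/n\le\rho$. By Proposition 1, $\sigma$ is the rate bound given by $\mathfrak T$. We have $\rho\le\sigma$, with equality exactly when some positive powers of $G$ and $\Gamma$ are isomorphic.

**Theorem 5.** *Let $K\ge3$, $1\le t<K$, $h=\max(2,K-t)$ and $R=R_t(\mathsf Z_G\to\mathsf Z_\Gamma)$. If $\rho=\sigma$, then $R=\sigma$. Otherwise there are $c,C>0$, depending only on $G$ and $\Gamma$, such that*
$$\rho+\frac{c\log h}{K\log K}\le R\le\rho+\frac{C}{K+C}\,(\sigma-\rho).\tag{3}$$

The proof is in Appendices B and C. The following consequences are immediate.

**Corollary 6.** *Fix $G$ and $\Gamma$.*

1. *As $K\to\infty$, $R\to\rho$ uniformly in $t$.*
2. *If $\rho<\sigma$ and $K-t\ge K^\gamma$ for a fixed $\gamma>0$, then $R=\rho+\Theta(1/K)$.*
3. *For each $K\ge3$, the rates in the two directions have product one if and only if $G$ and $\Gamma$ have isomorphic positive powers.*

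Two gaps remain. We do not know whether the factor $\log q$ in (2) is needed. When $K-t=K^{o(1)}$, the correction terms in (3) differ by a factor of order $\log K/\log h$. It would also be interesting to have a single-letter monotone, defined for all sources, that detects the numbers $d_{p,j}$.

## Appendix

### A. Proof of the upper bound in Theorem 4

In a *query*, each party contributes a bit and all learn the number of ones modulo $q$. We first deal using queries, then implement the queries with sharings.

*A size test.* Let a class contain an unknown number $N\le K$ of parties. We claim that $\ell+1$ queries, with $\ell=O(\log K)$ uniformly in $q$, give an estimate $\hat N\equiv N\pmod q$ such that
$$\min(\hat N,q^2+1)=\min(N,q^2+1)\tag{4}$$
except with probability $K^{-10}$.

In the first query every member contributes $1$. In each later query, members contribute independent Bernoulli($\theta$) bits, with $\theta$ depending on the query. Nonmembers contribute $0$. Let $\hat N$ be the maximum-likelihood estimate in $\{0,\dots,K\}$. The first query forces the congruence. So it suffices to separate $N$ from each $N'\equiv N$ with $N'\ne N$ and $\min(N,N')\le q^2$.

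Let $\omega=\exp(2\pi\sqrt{-1}/q)$. An answer $S$ satisfies $\mathbb E\,\omega^S=z^N$, where $z=1-\theta+\theta\omega$. If $q=2$, take $\theta=1/4$ in all later queries, which gives $|z^N-z^{N'}|\ge2^{-5}$.

If $q\ge3$, then $z$ runs along the chord from $1$ to $\omega$. We can therefore arrange $\arg z=2\pi\gamma/q$ for any $\gamma\in[0,1]$, and always
$$|z|^{q^2}\ge\cos(\pi/q)^{q^2}\ge2^{-9}.$$
Write $|N-N'|=jq$. If $\cos(2\pi j\gamma)\le0$, the angle between $z^N$ and $z^{N'}$ is at least a right angle, so $|z^N-z^{N'}|\ge2^{-9}$. A uniform $\gamma$ has this property with probability $1/2$. By Hoeffding's inequality and a union bound, if $\ell>8\ln K$ we can fix $\ell$ values of $\gamma$ so that, for every $1\le j\le K$, at least $\ell/4$ of them have it.

In both cases, at least $\ell/4$ answers have laws at total variation distance at least $2^{-10}$ under $N$ and $N'$. The Bhattacharyya bound makes the failure probability in (4) at most $K(1-2^{-20})^{\ell/8}$. This proves the claim.

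*One attempt.* We split the parties into classes, as in tree algorithms for random access [12]. Each party knows its own class. Each class has a public recorded size, congruent modulo $q$ to its true size. Start with one class of size $K$.

1. While some class has recorded size above $q^2$, its members flip fair coins to split it in two. Test both halves and record the estimates.
2. While some class has recorded size $N\in[2,q^2]$, its members each pick one of $4N$ cells uniformly. Query the size of each cell. If the residues, taken in $\{0,\dots,q-1\}$, sum to $N$, the cells become classes with these recorded sizes. Otherwise leave the class unchanged.

Abort before the number of splits in phase 1 exceeds $32K/q^2$, or the sum of $N$ over the steps of phase 2 exceeds $32K$. Declare success if the process ends with $K$ classes of recorded size one. These classes are disjoint and nonempty, so they are singletons. Number them in a public order, and let each party output the number of its class.

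Permuting the coins of the parties outside a coalition leaves all answers unchanged and permutes their outputs. A successful attempt therefore gives a uniform deal that is perfectly private against every coalition.

*Success probability.* There are at most $16K$ tests, so (4) fails in one of them with probability at most $16K^{-9}$. Until such a failure, the process agrees with the one in which the tests are exact, which we now analyse.

By the second factorial moment, a class at depth $r$ has more than $q^2$ members with probability at most $(K2^{-r}/q^2)^2$. The expected number of splits is thus at most
$$\sum_{r\ge0}\min\big(2^r,\ 2^{-r}K^2/q^4\big)\le4K/q^2 .$$

A step of phase 2 fails to split its class into cells only if some cell has at least $q$ members. This has probability at most
$$4N\binom Nq(4N)^{-q}\le\frac{4q^2}{4^q\,q!}\le\frac12 .$$
A given member shares its cell with probability below $1/4$. So each step isolates that member with probability at least $1/4$, and the expected sum of $N$ is at most $4K$.

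By Markov's inequality, each cap causes an abort with probability at most $1/8$. The attempt succeeds with probability at least $1/2$.

*Entropy of the answers.* Pad each phase to a fixed length with zero queries. Phase 1 has at most $64(\ell+1)K/q^2$ answers. Phase 2 has $128K$ answers, each at most $K$. If every test satisfies (4), the answers of phase 2 sum to at most $32K$, which leaves at most $2^{160K}$ possibilities. The exceptional event adds $O(1)$ to the entropy. So the entropy of all answers is
$$H_*=O\big(K+Kq^{-2}\log q\log K\big).$$

*Implementation.* Run $3b$ attempts in parallel and compress each round of queries linearly, as Körner and Marton did [13]. We use the following result [14]. For i.i.d. pairs $(S,S')$ with $S\in\mathbb F_q$, there are linear maps of any rate above $H(S|S')$ such that a block of $S$ can be recovered from its image and the block of $S'$, with exponentially small error.

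Take $S$ to be the current answer and $S'$ the earlier answers. Each party applies the linear map to its vector of contributions, and the images are added using (F4). The total setup is $3b(H_*+\gamma)$ bits, for arbitrarily small $\gamma>0$.

Outside an event of exponentially small probability, all answers are decoded, only functions of the answers are revealed, and at least $b$ attempts succeed. Output the first $b$ deals. This gives $\mathsf c_t(\mathbb Z_q)\le3H_*$. ∎

### B. Proof of the upper bound in Theorem 5

Let $(p,j)$ attain the minimum defining $\rho$, and write $d=d_{p,j}$. Let $q$ now be the exponent of $G\times\Gamma$, and write $q=p^ew$ with $p\nmid w$.

**Lemma 7.** *Let $\alpha_s=(x_s,y_s)\in G^n\times\Gamma^m$, for $1\le s\le e$, and $E$ be random variables. Assume that the entropy given $E$ of any integer combination of the $\alpha_s$ is unchanged when the indices are permuted. Assume also:*

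- (a) $H(y_1|E)\ge m\log|\Gamma|-\eta$;
- (b) $I(\alpha_1;\alpha_2,\dots,\alpha_e|E)\le\eta$;
- (c) $H(\sum c_sy_s\mid\sum c_sx_s,E)\le\eta$ *for all integers* $0\le c_s<q$.

*Then $m\,d(\Gamma)-n\,d(G)\le3\eta$.*

*Proof.* Let $Z=(Z',Z'')=wp^{j-1}\sum_{s=1}^ep^{s-1}\alpha_s$. Since $wp^e$ annihilates both groups, $Z-wp^{j-1}\alpha_1$ is $pZ$ with its indices shifted by one. By (b),
$$H(Z|\alpha_1,E)\ge H(pZ|E)-\eta .$$
The class of $Z''$ in $p^{j-1}\Gamma^m/p^j\Gamma^m$ is the image of $y_1$ under a surjective homomorphism. By (a), its entropy given $E$ is at least $m\,d(\Gamma)\log p-\eta$. This class is a function of $Z$ and also of $\alpha_1$, so
$$H(Z|E)-H(pZ|E)\ge m\,d(\Gamma)\log p-2\eta .$$
Multiplication by $p$ on $p^{j-1}G^n$ has a kernel of size $p^{n\,d(G)}$. Hence, by (c),
$$H(Z|E)-H(pZ|E)\le H(Z'|pZ')+H(Z''|Z',E)\le n\,d(G)\log p+\eta .$$
Compare the two bounds and use $\log p\ge1$. ∎

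Take a sequence of protocols of positive rate. Put
$$N_G=n\log|G|,\quad N_\Gamma=m\log|\Gamma|,\quad D=N_G-N_\Gamma,\quad \xi_a=(X_a,\hat Y_a).$$
For $1\le|A|\le K-2$, (F2) and (F3) give $H(X(A)|M)\gtrsim H(\hat Y(A)|M)\gtrsim N_\Gamma$. Sets of size $K-1$ are covered by taking complements. Thus $0\le\Lambda\lesssim D$, and in particular $R\le\sigma$. We now verify the hypotheses of Lemma 7 with $\eta\lesssim C'D/K$, where $C'$ depends only on the groups.

*Case $K\ge e(q+2)$.* Choose $e$ disjoint flowers uniformly at random, with the petal size from Corollary 3. Denote their centres by $i_s$, their petals by $A_{s,l}$ and their observations by $W_s$. Let $E$ consist of $M$ and this choice, and let $\alpha_s=\xi_{i_s}$. The symmetry assumption holds, and (a) follows from (F3).

Put $\beta=4e(q+1)^2\Lambda/K$. For each flower, all the other flowers lie in its outside set $B$. Corollary 3 therefore gives (b) with bound $\beta$. By the chain rule, it also gives
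$$I(\Omega_{i_1},\dots,\Omega_{i_e};W_1,\dots,W_e\mid E)\le e\beta .\tag{5}$$

For (c), let $A$ be the union of the petals $A_{s,l}$ with $1\le l\le c_s$. Then
$$\sum_s\sum_{l=1}^{c_s}\xi(A_{s,l}+i_s)=\xi(A)+\sum_sc_s\alpha_s .$$
The first component shows that the $W_s$ and $\sum c_sx_s$ determine $X(A)$. By (F2), the second component then recovers $\sum c_sy_s$ from these data and $E$, with vanishing error. By (5), the entropy in (c) is $\lesssim e\beta$.

*Case $3\le K<e(q+2)$.* Here $K$ is bounded, so a constant multiple of $D$ suffices for $\eta$. We use the conditionally independent copies from the entropic Balog–Szemerédi–Gowers lemma [15], [16].

Let $\zeta=\xi_1+\xi_2$ and $E=(M,\zeta)$. Let $\alpha_1,\alpha_2,\dots$ be copies of $\xi_1$ that are independent given $E$. Symmetry and (b) are immediate.

By (F2), each of $\xi_1,\xi_2,\zeta$ has entropy $\lesssim N_G$ given $M$. By (F3),
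$$H(\hat Y_1,\hat Y_2|M)\ge H(\hat Y_1|V_2)+H(\hat Y_2|V_1)\gtrsim2N_\Gamma.$$
This yields (a), since
$$H(\alpha_1|E)\ge H(\hat Y_1|E)=H(\hat Y_1,\hat Y_2|E)\gtrsim N_\Gamma-D .$$

Put $\beta_s=\zeta-\alpha_s$. The variable $\alpha_1+\alpha_2-\zeta$ equals both $\alpha_1-\beta_2$ and $\alpha_2-\beta_1$. Also, the joint entropy of $\alpha_1,\beta_1,\alpha_2,\beta_2$ given $M$ is $H(\xi_1,\xi_2|M)+H(\alpha_1|E)$. Therefore
$$H(\alpha_1+\alpha_2|E)\le I(\alpha_1,\beta_2;\alpha_2,\beta_1|M)\lesssim4N_G-2N_\Gamma-H(\alpha_1|E).$$
It follows that $\nu=H(\alpha_1+\alpha_2|E)-H(\alpha_1|E)$ satisfies $\nu\lesssim6D$.

For (c), let $Z=(Z',Z'')=\sum c_s\alpha_s$ and $r=\sum c_s$. We may assume $1\le r\le eq$. Let $S=(S',S'')$ be a sum of $r$ further copies.

By data processing, each added copy raises the entropy of a nonempty sum by at most $\nu$; this is the Kaimanovich–Vershik inequality (see [16]). So $H(S|E)\le H(\alpha_1|E)+r\nu$. Next, $Z+S$ is a sum of $r$ terms, each equal to some $\alpha_s$ plus its own fresh copy. So $I(\alpha_1,\dots,\alpha_e;Z+S|E)\le r\nu$. Together these give $H(Z+S|E)\le H(\alpha_1|E)+2r\nu$.

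On the other hand, $H(Z'+S'|E)\ge H(X_1|E)\gtrsim H(\alpha_1|E)$ by (F2). Since $S$ is independent of $Z$ given $E$,
$$H(Z''|Z',E)\le H(Z''+S''|Z'+S',E)\lesssim2r\nu\lesssim12eqD .$$

In both cases Lemma 7 gives $m\,d(\Gamma)-n\,d(G)\lesssim3C'D/K$. Divide by $n\,d(\Gamma)$ and pass to the limit. This gives $R-\rho\le(C/K)(\sigma-R)$, which rearranges to the upper bound in (3). ∎

### C. Proof of the lower bound in Theorem 5

Write $\rho=m_0/n_0$, allowing $m_0=0$, and choose a subgroup $\Gamma_0\cong\Gamma^{m_0}$ of $G^{n_0}$. If $\rho=\sigma$, this subgroup is the whole group, and a local isomorphism achieves rate $\sigma$. Otherwise choose $g\in G^{n_0}$ whose class modulo $\Gamma_0$ has prime order $p$.

*Obtaining deals at no loss of rate.* We combine a secure sum over $\Gamma_0$ with reservation by power sums [9]. A Vandermonde matrix over an extension of $\mathbb F_p$ supplies vectors $v_1,\dots,v_{K^2}\in\{0,\dots,p-1\}^\ell$, with $\ell=2K\lceil2\log_pK\rceil$, any $2K$ of which are independent modulo $p$.

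Party $a$ picks a uniform ticket $\tau_a\in\{1,\dots,K^2\}$ and a uniform $u_a\in\Gamma_0^\ell$. Using (F4), the parties compute
$$\sum_a(u_a+v_{\tau_a}g).$$
Reducing modulo $\Gamma_0$ gives $\sum_av_{\tau_a}$ modulo $p$, and hence the ticket multiplicities modulo $p$. Exactly $K$ of these are nonzero if and only if the tickets are distinct, which has probability at least $1/2$. In that case their ranks form a private deal. Otherwise all tickets are announced.

In either case the multiset of tickets is public, and so is $\sum_au_a$. Nothing else about the $u_a$ has been revealed. Party 1 subtracts this sum from $u_1$. The attempt thus turns $\ell n_0$ copies of $\mathsf Z_G$ into $\ell m_0$ private copies of $\mathsf Z_\Gamma$ and, with probability at least $1/2$, an independent private deal. From $3b$ attempts we get $b$ deals $\pi_1,\dots,\pi_b$, except with exponentially small probability.

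*Turning deals into sharings.* This step is a variant of summation from anonymity [17]. Let $m=\lfloor b\log h/(3\log|\Gamma|)\rfloor$. For each $r\le b$, publish an independent uniform sharing of zero $(L_{r,1},\dots,L_{r,K})$ over $\Gamma^m$. Party $a$ outputs
$$U_a=\sum_{r=1}^bL_{r,\pi_r(a)} .$$
The tuple $U$ is exactly a uniform sharing of zero.

Fix a nonempty coalition $T$ of size at most $t$, and let its complement $S$ have size $s$. If $s=1$ there is nothing to prove, so assume $s\ge h$. Let $U^*$ be $U_S$ with one coordinate $a_0$ omitted. The leakage to $T$ is the expected divergence of the conditional law of $U^*$ from uniform. This is at most $\log(1+\mathbb E\chi^2)$, where $\chi^2$ is the corresponding chi-square divergence.

Since $s<K$, the variables $L_{r,k}$ with $k\in\pi_r(S)$ are independent and uniform. Parseval's identity and orthogonality of characters give
$$\mathbb E\chi^2=\sum_\psi\Pr[\text{a uniform permutation of }S\text{ fixes }\psi]^{\,b}.$$
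The sum is over nonconstant tuples $\psi=(\psi_a)_{a\in S}$ of characters of $\Gamma^m$ with $\psi_{a_0}$ trivial.

At most $K^K|\Gamma|^{m(v-1)}$ such tuples take exactly $v\ge2$ distinct values. For each of them, the probability is at most
$$\frac{(s-v+1)!}{s!}\le(s!)^{-(v-1)/(s-1)}\le h^{-(v-1)/2}.$$
Hence $\mathbb E\chi^2\le K^{K+1}h^{-b/6}$, which tends to zero.

In total, $3b\ell n_0$ copies of $\mathsf Z_G$ yield $3b\ell m_0+m$ copies of $\mathsf Z_\Gamma$. Therefore
$$R\ge\rho+\frac{\log h}{9\ell n_0\log|\Gamma|},$$
and $\ell=O(K\log K)$ completes the proof. ∎
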